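# TwinSEA: Superlinear Benefit of Parallelization in Federated Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sahu, Jawanpuria and Sharma showed that $M$ clients facing a stochastically extended adversary attain network regret $\mathcal O(D\sqrt{T(\sigma^2/M+L\bar K^2)})$. Here $\bar K^2$ is the time average of $K_t^2$, the suboptimality at step $t$ of the best fixed model. In their analysis, extra clients help by averaging noise. We ask whether clients can do more than that, and we find that they can: two groups of clients can tell drift from noise.

Let $\varepsilon$ bound the root mean square of $K_t^2$. For $M\ge2$ homogeneous clients, dimension $d\le LD^2/\varepsilon$, interior optima and long horizons, we prove that the minimax regret is
$$\Theta\Big(D\sigma\sqrt{T/M}+\varepsilon\sqrt{Td\log\big(e+LD^2/(d\varepsilon)\big)}\Big).$$
The drift term is thus nearly linear in $\varepsilon$, where the earlier bound scales as $\sqrt\varepsilon$. In contrast, every deterministic method that sees only one averaged gradient per step has regret $\Omega(D\sqrt{T\min\{d\sigma^2/M,L\varepsilon\}})$. A second client can therefore reduce the regret by a factor of order $\sqrt d$, whereas linear speedup predicts $\sqrt2$.

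## 1 Introduction

**Parallelization in online learning.** Against a worst-case adversary, clients with exact gradients gain nothing by collaborating [4]. The stochastically extended adversary (SEA) of [2, 3] chooses data distributions, so the gradients also carry sampling noise. Sahu et al. [1] brought this model to federated learning. Their algorithm, FedSEA, has linear speedup as long as $M\le\sigma^2/(L\bar K^2)$.

**What averaging discards.** Drift and noise both make gradients fluctuate, but they obey different constraints. If $K_t^2$ is small, the true gradient cannot indicate that the best fixed model is much worse than the current one. Noise has no such restriction. A learner that could isolate the drift could use it to rule out candidate models. The averaged gradient mixes the two, although drift is shared by the clients and noise is not. This leads to our question: *is variance reduction the only benefit of parallelization?*

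**Bounds in terms of the comparator's loss.** The temporal term in [1] is a small-loss bound in the sense of [5]. Gao et al. [6] refine such bounds using the gradient norms at the comparator. Those norms, like the gradient variation in [2, 3], can be of order $\sqrt{L\varepsilon}$ at every step when $K_t^2\le\varepsilon$. Sakaue [7] and Mayo [8] obtain minimax small-loss rates without smoothness.

The closest antecedent of our drift term is Prod [9], whose regret depends on the squared losses of the best expert. Run on a net, it gives a leading term $\sqrt{d\log T\sum_tK_t^4}$. This requires each loss function to be revealed entirely and without noise. MetaGrad [10] needs only gradients, but it pays for instantaneous regrets of both signs, noise included, with a factor $\sqrt{d\log T}$.

**Proposed approach.** We play the mean of an exponential-weights density with a Gaussian prior, as in [11]. We replace the quadratic surrogate of MetaGrad by a one-sided penalty, and we estimate that penalty from two halves of the network. Removing the bias of a square with two independent samples is the familiar double-sampling idea [12]. Our contributions are:

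- **A smaller price for drift.** TwinSEA pays $\widetilde{\mathcal O}(\sqrt{d\sum_tK_t^4})$ for temporal heterogeneity. It uses one stochastic gradient per client per step, synchronizes periodically, and respects the constraint set (Theorem 1).
- **The minimax rate.** For two or more homogeneous clients, the leading term is optimal up to an absolute constant, including its logarithm (Theorem 2).
- **Superlinear speedup.** Methods that see only the averaged gradient can lose a factor $\sqrt d$ (Theorem 3 and Corollary 1).

## 2 Preliminaries and Problem Setup

**Federated learning with an SEA.** At step $t\in[T]$, client $m\in[M]$ plays $x_{t,m}\in\mathcal X$ while the adversary selects distributions $\mathcal D_{t,m}$. The adversary may randomize, and it sees everything that happened before step $t$. The clients then observe conditionally independent samples $\xi_{t,m}\sim\mathcal D_{t,m}$. Write $f_{t,m}(x)=\mathbb E_{\xi\sim\mathcal D_{t,m}}f(x,\xi)$ and $f_t=\frac1M\sum_mf_{t,m}$.

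**Performance metric.** Let $x^*$ minimize $\sum_tf_t$ over $\mathcal X$. As in [1], the network regret and the temporal heterogeneity are
$$R_T=\frac1M\sum_{t,m}f_t(x_{t,m})-\sum_tf_t(x^*),\qquad K_t^2=f_t(x^*)-\min_{\mathcal X}f_t .$$
Convexity gives the one-sided constraint on which the paper rests:
$$\langle\nabla f_t(y),x^*-y\rangle\le f_t(x^*)-f_t(y)\le K_t^2\qquad\text{for all }y\in\mathcal X.\tag{1}$$

**Proposed algorithm.** For a density $p$ on $\mathcal X$, let $p^v$ be the density proportional to $p(x)e^{-\langle v,x\rangle}$. Let $\Pi$ be the projection onto the centered ball of radius $G$, where $G$ bounds the true gradients. Write $\beta_+=\max\{\beta,0\}$.

> **Algorithm 1 (TwinSEA).** Inputs: $\eta,\rho>0$, a period $\tau$, a divisor $n$ of $\tau$, and $x_0\in\mathcal X$.
>
> Start from $p_1(x)\propto e^{-\|x-x_0\|^2/(2\rho^2)}$ on $\mathcal X$. In period $k$, set $y=\operatorname{mean}(p_k)$ and proceed as follows.
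>
> 1. At each step $t$, client $m$ plays $x_{t,m}=\operatorname{mean}(p_k^{\eta S_{t,m}})$ and computes $g_{t,m}=\nabla f(y,\xi_{t,m})$. Here $S_{t,m}$ is the sum of its earlier gradients in this period.
> 2. After the period, the server cuts it into $n$ equal consecutive blocks and draws a uniform time $t_i$ from block $i$. Each client uploads its gradients at these times and its total gradient sum. Let $S$ be the client average of the sums.
> 3. For each $i$, the server forms two vectors from the gradients at time $t_i$.
>    - *Split mode* ($M\ge2$): draw a uniform set of $\lfloor M/2\rfloor$ clients. Let $h_i'$ be $\Pi$ of their average, and let $h_i$ be the average over the other clients.
>    - *Averaged mode*: let $h_i=h_i'$ be $\Pi$ of the average over all clients.
> 4. The server broadcasts $S$ and all $h_i,h_i'$. With $\phi_i(z)=\langle h_i',z-y\rangle_+$, everyone sets
> $$\psi_i(z,x)=\phi_i(z)\langle h_i,x-y\rangle-\tfrac12\phi_i(z)^2,\qquad W_k(x)=\max_{z\in\mathcal X}\frac1n\sum_{i=1}^n\psi_i(z,x),$$
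> $$p_{k+1}(x)\propto p_k(x)\exp\big(-\eta\langle S,x-y\rangle-\lambda W_k(x)\big),\qquad\lambda=256\eta^2\tau.$$

By (1), the penalty $\frac12\langle\nabla f_t(y),x-y\rangle_+^2$ costs $x^*$ very little. To estimate it, $W_k$ uses the identity
$$\tfrac12\beta_+^2=\max_{\phi\ge0}\big(\phi\beta-\tfrac12\phi^2\big).\tag{2}$$
One half of the network supplies $\phi$ and the other supplies $\beta$. The noise then enters linearly, and the penalty remains convex in $x$.

## 3 Theoretical Results

Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1 Assumptions

**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has diameter at most $D$.

**Assumption 2 (Losses).** Each $f_{t,m}$ is convex and $L$-smooth on $\mathbb R^d$, and $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 3 (Noise).** The stochastic gradients are unbiased, with variance bounds $\sigma_{t,m}^2$ satisfying $\frac1M\sum_m\sigma_{t,m}^2\le\sigma^2$.

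**Assumption 4 (Heterogeneity).** On $\mathcal X$, $\frac1M\sum_m\|\nabla f_{t,m}-\nabla f_t\|^2\le\zeta^2$. Moreover, $\frac1T\sum_t\mathbb EK_t^4\le\varepsilon^2$.

The second condition holds with $\varepsilon=K_{\max}^2$ in the notation of [1]. Put $H=(G+\sigma+\zeta)D+LD^2$. Since $K_t^2\le GD$, we take $0<\varepsilon\le H$.

The last assumption is optional. It plays the role of the convention in [1] that the constraint is inactive.

**Assumption 5 (Interior optima).** The ball of radius $D/4$ around $x^*$ lies in $\mathcal X$. Each $f_t$ attains its minimum over $\mathbb R^d$ in $\mathcal X$.

### 3.2 Minimax Regret

Define $\Gamma_\varepsilon=d\log(e+LD^2/(d\varepsilon))$. Let $\nu^2=\zeta^2/M$ in split mode and $\nu^2=\sigma^2/M$ in averaged mode.

**Theorem 1.** *Let Assumptions 1–4 hold. Set $\Gamma=\Gamma_\varepsilon$ under Assumption 5, and $\Gamma=d\log(eT)$ otherwise. Choose*
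$$\rho^2=\frac{D^2}\Gamma,\qquad\theta^2=\varepsilon^2+\frac{\rho^2\sigma^2}M+D^2\nu^2,\qquad\eta=\frac{\sqrt{\Gamma/T}}{2048\,\theta},\qquad\frac n{\log(3n)}\ge\frac{dH^4}{\theta^4}.$$
*If $T\ge\Gamma$ and $\tau$ divides $T$, then TwinSEA satisfies*
$$\mathbb ER_T\le C\sqrt T\Big(\frac{D\sigma}{\sqrt M}+\sqrt\Gamma\,(\varepsilon+D\nu)\Big)+\underbrace{C\,\Gamma\tau^2H^3/\theta^2}_{\text{higher order}}.$$

Under Assumption 5, both $n$ and the last term can be taken independent of $T$. Divisibility is only a convenience, since an incomplete final period costs at most $GD\tau$.

**Theorem 2.** *Let $\mathcal X$ be a ball of diameter $D$, let $d\varepsilon\le LD^2$, and let $T$ be sufficiently large. For every algorithm, even one that shares all samples after every step, some oblivious adversary forces*
$$\mathbb ER_T\ge c\sqrt T\Big(\frac{D\sigma}{\sqrt M}+\varepsilon\sqrt{\Gamma_\varepsilon}\Big).$$
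*The adversary satisfies Assumptions 1–5 with $G=LD$, $\zeta=0$, and $K_t^2\le\varepsilon$ for all $t$.*

**Remark 1 (Parallelization).** Under Assumption 5, the leading terms match when $M\ge2$ and $\zeta^2\le\sigma^2/\Gamma_\varepsilon$. Linear speedup then lasts until $M\asymp D^2\sigma^2/(\Gamma_\varepsilon\varepsilon^2)$, and no further. When $K_t^2\asymp\varepsilon$ at all steps, the regime of [1] ends at $M\asymp\sigma^2/(L\varepsilon)$. For arbitrary $\zeta$, averaged mode still has leading term $\mathcal O(D\sigma\sqrt{\Gamma T/M})$ for all $M\le D^2\sigma^2/\varepsilon^2$.

**Remark 2 (The average gap is not enough).** Run the instance of Theorem 2 with $d=1$ and $\varepsilon=LD^2$ on a fraction $\bar K^2/(LD^2)$ of the steps, with zero loss elsewhere. The regret is $\Omega(D\sqrt{L\bar K^2T})$. So the temporal term of [1] cannot be improved using $\bar K^2$ alone.

**Remark 3 (Costs).** Each client uploads $n+1$ vectors per period. With the other parameters fixed, the leading term is preserved up to $\tau$ of order $T^{1/4}$, as in [1] (up to logarithms without Assumption 5). However, $n$ and the higher-order term are large polynomials in the problem parameters, so optimality is a long-horizon statement. The tuning uses these parameters, and we make no claim of computational efficiency.

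### 3.3 The Price of Averaging

An *averaged-feedback method* announces a query point $y_t$ at the start of step $t$, in view of the adversary. Its only feedback is $\frac1M\sum_m\nabla f(y_t,\xi_{t,m})$. It may randomize. For a deterministic method the announcement reveals nothing, since the adversary can compute $y_t$.

This class contains FedSEA as analyzed in [1] with $\tau=1$. For $M=1$, it contains every deterministic algorithm whose feedback is one stochastic gradient per step.

**Theorem 3.** *Let $\mathcal X$ be a ball of diameter $D$, let $d\ge2$ and $\varepsilon\le LD^2$, and let $T$ be sufficiently large. Against every averaged-feedback method, some adversary forces*
$$\mathbb ER_T\ge cD\sqrt{T\min\{d\sigma^2/M,\;L\varepsilon\}}.$$
*The adversary satisfies Assumptions 1–5 with $G=LD$, $\zeta=0$, and $K_t^2\le\varepsilon$ for all $t$.*

**Corollary 1 (Superlinear speedup).** *Fix $d\ge2$, $D>0$ and $\sigma>0$. Consider Assumptions 1–5 on a ball, with $\zeta=0$, $L=d\sigma^2/\varepsilon$, $G=LD$, and $\varepsilon$ sufficiently small. For large $T$, the minimax regret of deterministic algorithms using one gradient per client per step is $\Omega(D\sigma\sqrt{dT})$ with one client. It is $\Theta(D\sigma\sqrt T)$ with two.*

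**Remark 4 (Scope).** Theorem 3 concerns gradient feedback at a query point known to the adversary. It does not cover secret random queries or several queries to the same sample. TwinSEA uses neither.

## 4 Analysis and Proofs

We use two classical facts.

- **(F1)** Suppose a density on a convex set is proportional to $e^{-V}$, where $V(x)-\|x\|^2/(2\rho^2)$ is convex. Then its covariance is at most $\rho^2I$ [14].
- **(F2)** If $Y$ is a real affine function of a log-concave random vector, then $(\mathbb E|Y|^j)^{1/j}\le2j\,\mathbb E|Y|$ for integers $j\ge1$ [15, Section 5].

When $\mathbb EY=0$ we have $\mathbb E|Y|=2\mathbb EY_+$, so (F2) gives
$$\mathbb EY^2\le64\,\mathbb EY_+^2,\qquad\mathbb E|Y|^3\le216\,(\mathbb EY^2)^{3/2}.\tag{3}$$

Each $W_k$ is a maximum of affine functions, hence convex. Both facts therefore apply to every $p_k^v$. Taking $z=y$ shows that $W_k\ge0$. Also $\rho\le D$, because $\Gamma\ge d$.

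### 4.1 Intermediate Results

Fix a period, condition on the history before it, and drop the index $k$. Sums over $t$ run over this period. Let $\Sigma$ be the covariance of $p$, and write $\|v\|_\Sigma^2=\langle v,\Sigma v\rangle$. Put $a_t=\nabla f_t(y)$, and let $g_t$ and $S_t$ be the client averages of $g_{t,m}$ and $S_{t,m}$. Define
$$\Lambda(v)=\log\mathbb E_pe^{-\langle v,x-y\rangle},\qquad Q=\sum_t\Big(\frac1M\sum_mf_t(x_{t,m})-f_t(y)\Big).$$

In split mode, each half has at least $M/3$ clients. Its average has noise variance at most $9\sigma^2/M$, and the random choice of the half adds at most $3\zeta^2/M$. The projection $\Pi$ does not increase the distance to $a_{t_i}$. Hence, in both modes,
$$\mathbb E\|h_i-a_{t_i}\|^2+\mathbb E\|h_i'-a_{t_i}\|^2\le C(\sigma^2/M+\nu^2).\tag{4}$$
This also holds conditionally on the history before block $i$.

The first lemma shows that the local steps cancel the cross terms between different times in a period.

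**Lemma 1 (Local steps).**
$$\mathbb E\big[Q+\eta^{-1}\Lambda(\eta S)\big]\le\frac\eta2\sum_t\mathbb E\|a_t\|_\Sigma^2+\eta\tau\theta^2+C\eta^2\tau^3H^3.$$

*Proof.* We have $\nabla\Lambda(v)=y-\operatorname{mean}(p^v)$ and $\nabla^2\Lambda(v)=\operatorname{Cov}(p^v)\preceq\rho^2I$. Up to sign, the third derivative is the third central moment of $p^v$. By Hölder's inequality and (3), its norm is at most $C\rho^3$. Taylor expansion at zero gives
$$\|\nabla\Lambda(v)\|\le\rho^2\|v\|,\qquad\|\nabla\Lambda(v)-\Sigma v\|\le C\rho^3\|v\|^2,\qquad\Lambda(v)\le\tfrac12\|v\|_\Sigma^2+C\rho^3\|v\|^3.\tag{5}$$

Now $x_{t,m}-y=-\nabla\Lambda(\eta S_{t,m})$, and $\frac1M\sum_m\mathbb E\|S_{t,m}\|^2\le\tau^2(G+\sigma+\zeta)^2$. Smoothness of $f_t$ and (5) yield
$$\mathbb EQ\le-\eta\sum_t\mathbb E\langle a_t,\Sigma S_t\rangle+C\eta^2\tau^3H^3.\tag{6}$$

Next write $\eta S=v+w$, with $v=\eta\sum_ta_t$ and $w=\eta\sum_t(g_t-a_t)$. The Hessian bound and (5) give
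$$\begin{aligned}\Lambda(v+w)&\le\Lambda(v)+\langle\nabla\Lambda(v),w\rangle+\tfrac{\rho^2}2\|w\|^2\\&\le\tfrac12\|v+w\|_\Sigma^2+\tfrac{\rho^2}2\|w\|^2+C\rho^3\|v\|^2(\|v\|+\|w\|).\end{aligned}$$
Here $\|v\|\le\eta\tau G$ and $\mathbb E\|w\|^2\le\eta^2\tau\sigma^2/M$. Unbiasedness also gives
$$\mathbb E\|S\|_\Sigma^2\le\sum_t\mathbb E\big[\|a_t\|_\Sigma^2+\rho^2\sigma^2/M+2\langle a_t,\Sigma S_t\rangle\big].$$
Divide the resulting bound on $\mathbb E\Lambda(\eta S)$ by $\eta$ and add (6). The inner products cancel, which proves the claim. ∎

The remaining term $\|a_t\|_\Sigma^2$ is the one that produces $L\bar K^2$ in [1]. A log-concave distribution has comparable spread on both sides of its mean, so the one-sided penalty can pay for this term.

**Lemma 2 (Average penalty).**
$$\mathbb E[\mathbb E_pW]\ge\frac1{512\tau}\sum_t\mathbb E\|a_t\|_\Sigma^2-C\theta^2.$$

*Proof.* Take $z=x$ in the definition of $W$. Let $\alpha,\beta,\gamma$ be the inner products of $x-y$ with $h_i',h_i,a_{t_i}$, respectively. Then
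$$\begin{aligned}\psi_i(x,x)=\tfrac12\alpha_+^2+\alpha_+(\beta-\alpha)&\ge\tfrac14\alpha_+^2-(\beta-\alpha)^2\\&\ge\tfrac18\gamma_+^2-\tfrac14(\alpha-\gamma)^2-(\beta-\alpha)^2.\end{aligned}$$
By (3), $\mathbb E_p\gamma_+^2\ge\|a_{t_i}\|_\Sigma^2/64$. By (F1) and (4), the two subtracted terms have expectation at most $C\rho^2(\sigma^2/M+\nu^2)\le C\theta^2$. Finally, average over $i$, using that $t_i$ is uniform in its block and independent of the period's data. ∎

We must also check that noise does not inflate the penalty at the comparator. This is where splitting matters.

**Lemma 3 (Uniform bound on the penalty).** *Let $U(x)=\frac1\tau\sum_t\langle a_t,x-y\rangle_+^2$. Then*
$$\mathbb E\max_{x\in\mathcal X}\big(W(x)-U(x)\big)\le C\theta^2.$$

*Proof.* Let $U_i(x)$ be the average of $\langle a_t,x-y\rangle_+^2$ over block $i$. Let $\mathcal G_i$ contain the history through block $i$ and the server's draws for blocks $1,\dots,i$. These draws are made after the period, so they are independent of its data.

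In split mode, condition on $\mathcal G_{i-1}$, on $t_i$, on the split, and on the history up to the choice of distributions at time $t_i$. Then $h_i$ is independent of $h_i'$. Write its conditional mean as $a_{t_i}+\Delta_i$, so that $\mathbb E[\|\Delta_i\|^2\mid\mathcal G_{i-1}]\le3\nu^2$. By (2), the conditional mean of $\psi_i(z,x)$ is at most
$$\tfrac12\langle a_{t_i}+\Delta_i,x-y\rangle_+^2\le\langle a_{t_i},x-y\rangle_+^2+D^2\|\Delta_i\|^2.$$
In averaged mode, the same bound holds for $\psi_i$ itself with $\Delta_i=h_i-a_{t_i}$. In both modes, therefore,
$$X_i(z,x):=\psi_i(z,x)-U_i(x)-3D^2\nu^2\qquad\text{satisfies}\qquad\mathbb E[X_i(z,x)\mid\mathcal G_{i-1}]\le0.$$

Let $F_i=CH(H+D\|h_i\|)$. Then $|X_i|\le F_i$, and $X_i$ is $(F_i/D)$-Lipschitz in each argument. By (4), $\mathbb E[F_i^2\mid\mathcal G_{i-1}]\le V:=CH^4$. The inequality $e^{s-s^2/2}\le1+s+s^2/2$ holds for all real $s$. Applying it block by block shows that, for fixed $(z,x)$ and $\gamma>0$,
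$$\mathbb E\exp\Big(\gamma\sum_iX_i-\frac{\gamma^2}2\sum_iF_i^2\Big)\le e^{n\gamma^2V/2}.$$

Take a $(D/n)$-net of $\mathcal X$ with at most $(3n)^d$ points. Sum the last display over pairs of net points and apply Jensen's inequality. Extending to all pairs by the Lipschitz bound gives
$$\mathbb E\max_{z,x}\frac1n\sum_iX_i\le\frac{2d\log(3n)}{\gamma n}+\gamma V+\frac{2\sqrt V}n.$$
For the best $\gamma$, this is at most $CH^2\sqrt{d\log(3n)/n}\le C\theta^2$. Since $U=\frac1n\sum_iU_i$ and $D^2\nu^2\le\theta^2$, the lemma follows. ∎

**Lemma 4 (Progress per period).** *Let $Z=\mathbb E_p\exp(-\eta\langle S,x-y\rangle-\lambda W(x))$. Then*
$$\mathbb E[Q+\eta^{-1}\log Z]\le C\eta\tau\theta^2+C\eta^2\tau^3H^3.$$

*Proof.* Let $\overline W=\max_{\mathcal X}W$. Since $\overline W\le GD^2\frac1n\sum_i\|h_i\|$, we have $\mathbb E\overline W^2\le CH^4$.

The derivative of $\mathbb E_{p^{sv}}W$ in $s$ is $-\operatorname{Cov}_{p^{sv}}(W,\langle v,x\rangle)$. By (F1), its magnitude is at most $\overline W\rho\|v\|$. Using $e^{-s}\le1-s+s^{3/2}$ for $s\ge0$, we obtain
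$$\begin{aligned}\log Z&=\Lambda(\eta S)+\log\mathbb E_{p^{\eta S}}e^{-\lambda W}\\&\le\Lambda(\eta S)-\lambda\mathbb E_pW+\lambda\eta\rho\overline W\|S\|+(\lambda\overline W)^{3/2}.\end{aligned}$$
The last two terms have expectation at most $C\eta^3\tau^2H^3$. Now apply Lemmas 1 and 2. Because $\lambda/(512\tau\eta)=\eta/2$, the terms $\|a_t\|_\Sigma^2$ cancel. ∎

### 4.2 Proof of Theorem 1 (Upper Bound)

Sums over $t$ now run over $[T]$, and $y_t$ denotes the point $y$ of the period containing $t$. Let $q$ be a density on $\mathcal X$ with mean $\bar q$. It may depend on the whole run. Unrolling the update in the inequality $\mathrm{KL}(q\|p_{T/\tau+1})\ge0$ gives
$$\sum_t\langle g_t,y_t-\bar q\rangle\le\frac{\mathrm{KL}(q\|p_1)}\eta+256\eta\tau\sum_k\mathbb E_qW_k+\frac1\eta\sum_k\log Z_k.\tag{7}$$

Replacing $g_t$ by $a_t$ on the left costs at most $D\sigma\sqrt{T/M}$ in expectation. Indeed, $\langle g_t-a_t,y_t-x_0\rangle$ has mean zero, $\|\bar q-x_0\|\le D$, and $\mathbb E\|\sum_t(g_t-a_t)\|\le\sigma\sqrt{T/M}$.

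Let $B_t=f_t(x^*)-f_t(y_t)-\langle a_t,x^*-y_t\rangle\ge0$. Then
$$R_T=\sum_kQ_k+\sum_t\langle a_t,y_t-x^*\rangle-\sum_tB_t.$$
By (1), $\langle a_t,x-y_t\rangle_+^2\le2K_t^4+2\langle a_t,x-x^*\rangle^2$. Combining these facts with (7) and Lemmas 3 and 4 gives
$$\mathbb ER_T\le\mathbb E\,\mathcal E(q)+C\eta T\theta^2+D\sigma\sqrt{T/M}+C\eta^2T\tau^2H^3,\tag{8}$$
where
$$\mathcal E(q)=\frac{\mathrm{KL}(q\|p_1)}\eta+TG\|\bar q-x^*\|+\sum_t\Big(512\eta\,\mathbb E_q\langle a_t,x-x^*\rangle^2-B_t\Big).$$

We take $q$ to be a translate of $p_1$, shrunk by a factor $\delta$ and supported in $\mathcal X$. The values of $p_1$ on $\mathcal X$ differ by a factor of at most $e^{D^2/(2\rho^2)}$. Hence
$$\mathrm{KL}(q\|p_1)\le d\log(1/\delta)+\Gamma/2.$$
In both cases below, $X\sim p_1$.

*With Assumption 5.* Let $q$ be the law of $x^*+\delta(X-\mathbb EX)$, where $\delta^2=\min\{1/16,\varepsilon/(L\rho^2)\}$. It is supported in $\mathcal X$, its mean is $x^*$, and $d\log(1/\delta)\le2\Gamma$.

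Smoothness and convexity give $\|\nabla f_t(x^*)\|^2\le2LK_t^2$ and $\|a_t-\nabla f_t(x^*)\|^2\le2LB_t$. We use the second inequality as in [6]. By (F1),
$$\mathbb E_q\langle a_t,x-x^*\rangle^2\le\delta^2\rho^2\|a_t\|^2\le4\varepsilon(K_t^2+B_t).$$
Since $2048\eta\varepsilon\le1$, the net coefficient of $B_t$ in $\mathcal E(q)$ is nonpositive. Also $\sum_t\mathbb EK_t^2\le T\varepsilon$. Thus $\mathbb E\,\mathcal E(q)\le3\Gamma/\eta+C\eta T\varepsilon^2$.

*Without Assumption 5.* Let $q$ be the law of $(1-\delta)x^*+\delta X$, with $\delta=1/T$. Its support lies within $D/T$ of $x^*$, so
$$\mathcal E(q)\le2\Gamma/\eta+H+C\eta H^2/T.$$
We have $\eta H^2\le H+\eta^2H^3$ and $\theta\le2H$. The last two terms are therefore at most $C\Gamma H^3/\theta^2$.

In both cases, substituting $\eta$ into (8) gives
$$\mathbb ER_T\le C\theta\sqrt{\Gamma T}+C\Gamma\tau^2H^3/\theta^2,$$
which is the claimed bound. ∎

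### 4.3 Proof of Theorem 2 (All Algorithms)

In the lower bounds, $\mathcal X$ is centered at the origin. A sample is itself a function, and $f(x,\xi)=\xi(x)$. All clients have the same expected loss, so $\zeta=0$. Each expected loss has a global minimizer in $\mathcal X$, so $G=LD$ is valid. We assume $T=2N$; for odd $T$, append a zero loss.

The following lemma turns a planted point into the hindsight minimizer.

**Lemma 5 (Fixing the comparator).** *Let $\varepsilon\le LD^2/64$. Suppose $f_1,\dots,f_N$ are convex and $L$-smooth, with global minimizers in $\mathcal X$. Suppose a random point $u$ satisfies $\|u\|\le D/4$ and $f_t(u)-\min f_t\le\varepsilon$ for $t\le N$. Assume also that the vectors $\nabla f_t(u)$ are pairwise orthogonal in expectation.*

*Then the last $N$ losses can be chosen so that $x^*=u$, Assumption 5 holds, and $K_t^2\le\varepsilon$ throughout. The expected regret on those steps is at least $-\varepsilon$.*

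*Proof.* Let $v=\frac1N\sum_{t\le N}\nabla f_t(u)$. Since $\|\nabla f_t(u)\|^2\le2L\varepsilon$, we have $\|v\|^2\le2L\varepsilon$ and $\mathbb E\|v\|^2\le2L\varepsilon/N$. For $t>N$, use the noiseless loss
$$f_t(x)=\tfrac L2\|x-u\|^2-\langle v,x-u\rangle.$$
The total loss is strongly convex and stationary at $u$, so $x^*=u$. Each new loss is minimized at $u+v/L\in\mathcal X$ and has $K_t^2=\|v\|^2/(2L)\le\varepsilon$. The regret at each new step is at least $-K_t^2$, and summing gives the last claim. ∎

**The drift term.** We adapt the tree construction of [13] to smooth losses. Replacing $\varepsilon$ by $\varepsilon/64$ changes the claim only by a constant, so assume $d\varepsilon\le LD^2/64$.

Let $w_j=4^{-j}D/(4\sqrt d)$, and let $J$ count the integers $j\ge0$ with $w_j^2\ge\varepsilon/L$. Then $dJ\ge c\Gamma_\varepsilon$. Define
$$\chi(s)=s+\tfrac12(-1-s)_+^2.$$
This function is convex and $1$-smooth. It satisfies $\chi(s)\ge s$, with equality for $s\ge-1$, and its minimum is $\chi(-2)=-3/2$.

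For each coordinate $i$, run phases $j=0,\dots,J-1$, each of $\ell=\lfloor N/(dJ)\rfloor$ steps. Unused steps of the first half have zero loss. Start with $c_0=0$. In phase $j$, draw independent uniform signs $\omega_t$ and use the noiseless losses
$$f_t(x)=\frac\varepsilon3\,\chi\Big(\omega_t\,\frac{\langle e_i,x\rangle-c_j}{w_j}\Big).$$
These are $L$-smooth. After the phase, let $s_j\in\{\pm1\}$ be the sign of $\sum\omega_t$, with ties broken arbitrarily. Set $c_{j+1}=c_j-s_jw_j/2$. Finally, set $u_i=c_J$.

By induction, $|c_j|\le w_0-w_j$. Hence $\|u\|\le D/4$, and the minimizer $(c_j-2\omega_tw_j)e_i$ of $f_t$ lies in $\mathcal X$. The moves after phase $j$ total at most $w_j/4$, so
$$-s_j(u_i-c_j)/w_j\in[1/4,\,3/4].$$
It follows that $f_t(u)-\min f_t\le\varepsilon$ and $\nabla f_t(u)=\varepsilon\omega_te_i/(3w_j)$. Thus Lemma 5 applies.

The loss of $u$ over a phase is at most $-\frac\varepsilon{12}|\sum\omega_t|$. Every play has nonnegative expected loss, because $\chi(s)+\chi(-s)\ge0$. Khintchine's inequality gives $\mathbb E|\sum\omega_t|\ge\sqrt{\ell/2}$. For large $T$, therefore,
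$$\mathbb ER_T\ge dJ\,\frac\varepsilon{12}\sqrt{\ell/2}-\varepsilon\ge c\,\varepsilon\sqrt{\Gamma_\varepsilon T}.$$

**The noise term.** This is the standard two-point argument [16]. Draw $u=\pm\frac D4e_1$ uniformly, and let $\mu=\sigma/(D\sqrt{MT})$, which is at most $L$ for large $T$. Each sample is
$$x\mapsto\tfrac\mu2\|x\|^2-\langle\mu u+\sigma\gamma e_1,x\rangle,$$
with a fresh standard Gaussian $\gamma$. Then $x^*=u$ and $K_t=0$.

The two laws of all $MT$ samples have KL divergence $1/8$, and hence total variation at most $1/4$. Every play therefore has $\mathbb E\|x_{t,m}-u\|^2\ge cD^2$. This gives $\mathbb ER_T\ge c\mu D^2T=cD\sigma\sqrt{T/M}$.

The harder of the two instances proves the theorem. ∎

### 4.4 Proofs of Theorem 3 and Corollary 1 (Averaged Feedback)

The adversary places drift orthogonally to the direction of the optimum, where (1) does not restrict it. It places noise along that direction. Their sum is rotationally invariant, so it hides the direction.

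**The disguise.** Assume $\sigma>0$ and, at the cost of a constant, $\varepsilon\le LD^2/64$. Put $r^2=\min\{d\sigma^2/M,L\varepsilon\}$, and let
$$\pi(z)\propto(1-\|z\|^2/r^2)_+^d.$$
We need two properties of $Y\sim\pi$.

First, fix a unit vector $v$ and condition on the component $b$ of $Y$ orthogonal to $v$. Then $\langle Y,v\rangle$ has density proportional to $(r^2-\|b\|^2-s^2)_+^d$. It has mean zero and variance $(r^2-\|b\|^2)/(2d+3)\le\sigma^2/M$.

Second, $\beta=\|Y\|^2/r^2$ has the $\mathrm{Beta}(d/2,d+1)$ law. The Fisher information of $\pi$ for a coordinate shift is therefore
$$\frac{4d}{r^2}\,\mathbb E\frac\beta{(1-\beta)^2}=\frac{3d^2}{(d-1)r^2}\le\frac{6d}{r^2}.$$
Since $\sqrt\pi$ is Lipschitz, integrating its derivative along the shift and applying Cauchy–Schwarz gives
$$\int\Big(\sqrt{\pi(z+se_i)}-\sqrt{\pi(z)}\Big)^2dz\le\frac{3ds^2}{2r^2}.\tag{9}$$

**The losses.** Draw $u$ uniformly from $\{\pm w\}^d$, where $w=D/(4\sqrt d)$. Let $\mu=r/(2D\sqrt N)$, which is at most $L/2$ for large $T$.

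At step $t\le N$, let $v_t$ be a unit vector parallel to $u-y_t$, chosen arbitrarily if $y_t=u$. The adversary draws $b_t$ as the component orthogonal to $v_t$ of a fresh sample from $\pi$. It sets
$$f_t(x)=\frac\mu2\|x-u\|^2+\langle b_t,x-u\rangle+\frac L4\Big\langle\frac{b_t}{\|b_t\|},x-u\Big\rangle^2.$$
Client 1 receives the sample $f_t+M\gamma_t\langle v_t,\cdot\rangle$, where $\gamma_t$ follows the conditional law of the remaining component given $b_t$. Any other clients receive $f_t$. By the first property, Assumption 3 holds.

The loss $f_t$ is convex and $L$-smooth. Its minimizer is $u-b_t/(\mu+L/2)$, which lies within $2r/L\le D/4$ of $u$. Moreover, $f_t(u)=0$ and $f_t(u)-\min f_t\le r^2/L\le\varepsilon$. The gradients $\nabla f_t(u)=b_t$ are martingale differences. Hence Lemma 5 applies.

**What the method learns.** Since $b_t$ is orthogonal to $y_t-u$, the averaged feedback is
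$$\mu(y_t-u)+Y_t,\qquad Y_t=b_t+\gamma_tv_t.$$
Given $u$ and the past, $Y_t$ has law $\pi$. In the first $N$ steps, the plays are thus functions of the method's own randomness and of the observations $Y_t-\mu u$. These observations are i.i.d. given $u$.

We conclude by Assouad's method [16]. Flipping one coordinate of $u$ shifts each observation by $2\mu w$. By (9) and subadditivity, the squared Hellinger distance between the two product laws is at most
$$6Nd\mu^2w^2/r^2=6/64.$$
Their total variation is therefore at most $1/2$. Every play misses the sign of each coordinate of $u$ with probability at least $1/4$, so $\mathbb E\|x_{t,m}-u\|^2\ge dw^2/4=D^2/64$.

Finally, $\mathbb E\langle b_t,x_{t,m}-u\rangle=0$, and the last term of $f_t$ is nonnegative. Together with Lemma 5, this gives
$$\mathbb ER_T\ge\frac{\mu ND^2}{128}-\varepsilon=\frac{rD\sqrt N}{256}-\varepsilon,$$
which proves Theorem 3. ∎

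**Proof of Corollary 1.** With $L\varepsilon=d\sigma^2$, Theorem 3 gives the bound for one client.

For two clients, note that $\Gamma_\varepsilon=d\log(e+D^2\sigma^2/\varepsilon^2)$. For small $\varepsilon$, we thus have $\Gamma_\varepsilon\varepsilon^2\le D^2\sigma^2$ and $d\varepsilon\le LD^2$. Run TwinSEA in split mode with $\tau=n$, so that each block is a single step. Since $\zeta=0$, a fixed split also satisfies (4) and has $\Delta_i=0$ in Lemma 3. The algorithm is then deterministic, and Theorem 1 gives regret $\mathcal O(D\sigma\sqrt T)$ for large $T$. Theorem 2 gives the matching lower bound. ∎

## 5 Conclusion

Under mild temporal heterogeneity, additional clients reduce variance and also make the drift distinguishable from the noise. Using both effects gives the minimax leading term for homogeneous clients. It also shows that a second client can reduce the regret by a factor of order $\sqrt d$.

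Three questions remain open. We do not know the optimal dimension dependence of the noise term under strong spatial heterogeneity. We do not know whether secret random queries let a single client match two. It would also be useful to attain Theorem 1 in polynomial time and with a small higher-order term.

## References

[1] H. Sahu, P. Jawanpuria, P. Sharma. FedSEA: Achieving benefit of parallelization in federated online learning. arXiv:2604.19336, 2026.

[2] S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. NeurIPS, 2022.

[3] S. Chen, W.-W. Tu, P. Zhao, L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. ICML, 2023.

[4] K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. ICML, 2023.

[5] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

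[6] W. Gao, C. He, M. Udell. Small gradient norm regret for online convex optimization. arXiv:2601.13519, 2026.

[7] S. Sakaue. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572, 2026.

[8] J. J. Mayo. Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097, 2026.

[9] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Machine Learning, 2007.

[10] T. van Erven, W. M. Koolen, D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. JMLR, 2021.

[11] D. van der Hoeven, T. van Erven, W. Kotłowski. The many faces of exponential weights in online learning. COLT, 2018.

[12] L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.

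[13] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.

[14] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis, 1976.

[15] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures & Algorithms, 2007.

[16] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.
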